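# SHARP BIAS BOUNDS FOR PROJECTION ESTIMATES OF REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection estimate of multiple regression is built from a univariate regression estimate and a scale of the projected carriers. We determine how small its maximum bias can be, in the worst case over linear models with independent, symmetric and unimodal errors. Let $\varepsilon$ be the fraction of contamination, $\eta=\varepsilon/(1-\varepsilon)$, and $K(\eta)$ the lower bound of Maronna and Yohai. With the median of slopes and any positive definite scatter matrix, robust or not, the maximum bias in every norm is at most $K(c^*\eta)$. Here $c^*=4.311\ldots$ is the larger root of $c\log(2e/c)=1$. The breakdown point is $1/2$ if hyperplanes through the origin have carrier probability zero. When the scale is continuous under contamination, no equivariant univariate estimate gives a smaller constant valid for all models and all dimensions $p\ge1$. In the same sense, the factor 2 of Maronna and Yohai is the best possible for spherical carriers. These lower bounds use Laplace errors and a contamination that is almost invisible in every univariate regression near the true parameter. We also find the exact maximum bias, at the normal model, of the estimate based on the ordinary second-moment matrix.

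*AMS subject classifications.* Primary 62F35; secondary 62J05.

*Key words and phrases.* Maximum bias, projection estimates, median of slopes, contamination sensitivity.

## 1. Introduction

A natural way to choose within a class of robust estimates is to minimize the maximum bias over a contamination neighborhood. Huber (1964) did this for equivariant estimates of location. Martin, Yohai and Zamar (1989) did it for M- and GM-estimates of regression. They also showed that, with one carrier, the median of slopes is minimax among all equivariant estimates.

Maronna and Yohai (1993), henceforth MY, introduced the projection estimates, or P-estimates. Given a univariate estimate $T$, one regresses the residuals on each projection $\lambda'x$ of the carriers and multiplies the slope by a scale of $\lambda'x$. The P-estimate minimizes the largest absolute value of these products. When $T$ is the median of slopes, MY showed that the maximum bias $\beta$ satisfies

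$$K\le\beta\le(1+d^+/d^-)K. \tag{1.1}$$

Here $K$ is a lower bound for all equivariant estimates, and $d^+$ and $d^-$ are the extreme values of the scale over unit vectors and over the neighborhood. The factor in (1.1) is close to 2 if the scale is robust, the contamination is small, and the bias is measured in the norm defined by the scale. Otherwise it may be arbitrarily large or infinite. This leaves two questions.

1. *Is the ratio $d^+/d^-$ necessary?* It is the reason for requiring a robust scatter matrix, whose cost kept the estimates based on one out of the simulations of MY.
2. *Can another univariate estimate do better?* The optimality of the median for one carrier does not settle this. For example, if $T$ is the unique minimizer of a criterion of the residuals, the multivariate minimizer of that criterion makes all the slopes vanish, and the projection step introduces no factor 2.

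We answer both questions in the worst case over models. Write $K=K(\eta)$, where $\eta=\varepsilon/(1-\varepsilon)$. We show that for every positive definite scatter matrix and every norm, the median of slopes gives

$$\beta\le K(c^*\eta),\qquad c^*=4.311\ldots. \tag{1.2}$$

Conversely, if the scale is continuous under contamination, no equivariant $T$ gives (1.2) with a smaller constant for all models and all $p\ge1$. For spherical carriers the corresponding best constant is 2. In both senses the median of slopes yields a minimax P-estimate. We do not determine the best P-estimate at the normal model alone.

The closest later result we know is that of Zuo (2021). He replaces the scale of the projections by a fixed Euclidean norm, and obtains $K\le\beta\le2K$ in that norm for spherical carriers, together with breakdown point $1/2$. Adrover and Yohai (2002) and Zuo, Cui and Young (2004) treat the bias of projection estimates of location. Adrover, Maronna and Yohai (2002) relate P-estimates to the regression depth of Rousseeuw and Hubert (1999). Berrendero and Zamar (2001) compute bias curves of residual-based estimates for nonelliptical carriers. The lower bounds of MY and of He and Simpson (1993) rest on two indistinguishable models and apply to all estimates, so they cannot detect a loss caused by the projection method itself.

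Section 2 contains the definitions. In Section 3 we prove (1.2), show that breakdown point $1/2$ needs no robust scatter matrix, and compute an exact bias curve at the normal model. In Section 4 we prove the lower bounds. In Section 5 we show that, for the median of slopes, the constant in (1.2) cannot be moved outside $K$. The Appendix proves an inequality used in Section 3.

## 2. Model and definitions

By a *model* we mean the distribution $H_0$ of $(y,x)$, where

$$y=\alpha_0'x+u.$$

The law $G_0$ of $x\in\mathbb R^p$ is not concentrated on a proper subspace. The error $u$ is independent of $x$, and its distribution function $F_0$ has an even density $f_0$ that is nonincreasing on $(0,\infty)$.

For $0<\varepsilon<1/2$, let $\mathcal V_\varepsilon(H_0)$ be the set of distributions $(1-\varepsilon)H_0+\varepsilon Q$ with $Q$ arbitrary. Throughout, $\eta=\varepsilon/(1-\varepsilon)$ and $|\cdot|$ is the Euclidean norm. Given a norm $\|\cdot\|$, which may depend on $G_0$, the maximum bias of an estimate $\mathbf T$ is

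$$\beta(\mathbf T,H_0,\varepsilon)=\sup\{\|\mathbf T(H)-\alpha_0\|:H\in\mathcal V_\varepsilon(H_0)\}.$$

The function $\Psi=2F_0-1$ is odd and continuous, and it is concave and nondecreasing on $[0,\infty)$. Put

$$\rho(d)=E\Psi(|d'x|),\qquad K(H_0,\eta)=\sup\{\|d\|:\rho(d)\le\eta\}.$$

The models with coefficients $\alpha_0\pm d$ are at total variation distance $\rho(d)$, so their neighborhoods meet if $\rho(d)\le\eta$. Hence every regression equivariant estimate has $\beta\ge K(H_0,\eta)$. For the Euclidean norm, and when $P(\lambda'x=0)=0$ for all $\lambda\ne0$, this is the bound in Theorem 3.5 of MY.

Concavity gives $cK(H_0,\eta)\le K(H_0,c\eta)$ for $c\ge1$. If $f_0$ is bounded and $E|x|<\infty$, then as $\eta\to0$,

$$K(H_0,\eta)\sim\frac{\eta}{2f_0(0+)\min_{\|d\|=1}E|d'x|}. \tag{2.1}$$

Let $T$ be a regression, scale and affine equivariant estimate of univariate regression through the origin. Define

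$$t_H(\alpha,\lambda)=T\big(\mathcal L_H(y-\alpha'x,\lambda'x)\big),\qquad C_H(\alpha)=\sup_{\lambda\ne0}|t_H(\alpha,\lambda)|\,s_H(\lambda).$$

The P-estimate $\mathbf T(H)$ is any minimizer of $C_H$. MY consider three choices of $s_H$:

- For *P1-estimates*, $s_H(\lambda)$ is an equivariant scale of $\lambda'x$.
- For *P2-estimates*, $s_H(\lambda)=(\lambda'S\lambda)^{1/2}$, where $S$ is an affine equivariant scatter matrix of $x$.
- In the *fixed-norm version*, $s_H(\lambda)=|\lambda|$.

For $p=1$ the scale plays no role and $\mathbf T=T$. All versions are regression equivariant, so we take $\alpha_0=0$ in the proofs. We write $d^+(G,\varepsilon)$ and $d^-(G,\varepsilon)$ for the supremum and infimum of $s_H(\lambda)$ over $|\lambda|=1$ and over carrier laws in $\mathcal V_\varepsilon(G)$.

Attainment of the minimum is not essential. Our upper bounds hold for every $\alpha$ with $C_H(\alpha)\le C_H(\alpha_0)$. Our lower bounds hold for every $\alpha$ with $C_H(\alpha)$ close enough to the infimum.

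When $T$ is the median of $y/x$ given $x\ne0$, the P-estimate is called an *MP-estimate* and is denoted by $\mathbf T_0$. To study it, put

$$Z_H(\alpha,\lambda)=E_H[\operatorname{sgn}(\alpha'x-y)\operatorname{sgn}(\lambda'x)].$$

At the model this equals $Z_0(\alpha,\lambda)=E[\Psi(\alpha'x)\operatorname{sgn}(\lambda'x)]$. On $\mathcal V_\varepsilon(H_0)$ we have

$$|Z_H-(1-\varepsilon)Z_0|\le\varepsilon. \tag{2.2}$$

**LEMMA 2.1.** *Let $T$ be the median of slopes.*

(a) *If $Z_H(\alpha+t\lambda,\lambda)>0$, then $t_H(\alpha,\lambda)\le t$. If it is negative, then $t_H(\alpha,\lambda)\ge t$.*

(b) *Under (2.2), $t_H(\alpha,\lambda)\ge t$ implies $Z_0(\alpha+t\lambda,\lambda)\le\eta$.*

(c) *Under (2.2), $C_H(0)\le\sup\{s_H(d):\rho(d)\le\eta\}$.*

PROOF. The quantity $Z_H(\alpha+t\lambda,\lambda)$ is the mass of the slopes $(y-\alpha'x)/\lambda'x$ below $t$ minus the mass of those above $t$. This gives (a).

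In (b), part (a) and (2.2) give $Z_0(\alpha+t'\lambda,\lambda)\le\eta$ for all $t'<t$, and $Z_0$ is continuous in its first argument.

For (c), choose the sign of $\lambda$ so that $t=t_H(0,\lambda)\ge0$. Then $\rho(t\lambda)=Z_0(t\lambda,\lambda)\le\eta$ by (b), and $t\,s_H(\lambda)=s_H(t\lambda)$. □

## 3. Upper bounds for an arbitrary scatter matrix

### 3.1. *A bound without the scale ratio*

Let $c^*=4.31107\ldots$ be the root larger than 2 of $c\log(2e/c)=1$. This number is also known from the height of random binary search trees [Devroye (1986)]. Put $\tau_0=\log(c^*/2)=0.76803\ldots$, so that

$$2e^{\tau_0}=c^*,\qquad c^*\tau_0=c^*-1. \tag{3.1}$$

The following inequality is proved in the Appendix.

**LEMMA 3.1.** *For every $\sigma\ge0$ there are a number $\mu>0$ and a measure $\omega$ on $\{(t,\kappa):|\sigma t+\kappa|\ge1\}$, with total mass $|\omega|\le c^*-\mu$, such that for all real $A$ and $B$,*

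$$\Psi(|A|)\le\mu\Psi(|B|)+\int\Psi(A-tA-\kappa B)\operatorname{sgn}(tA+\kappa B)\,d\omega(t,\kappa). \tag{3.2}$$

**THEOREM 3.1.** *Let $\mathbf T_0$ be an MP-estimate such that $s_H$ is a norm for each $H\in\mathcal V_\varepsilon(H_0)$. This includes every P2 version whose scatter matrix is positive definite. If $K(H_0,\eta)<\infty$, then*

$$\rho(\mathbf T_0(H)-\alpha_0)\le c^*\eta\quad\text{for all }H\in\mathcal V_\varepsilon(H_0). \tag{3.3}$$

*Consequently, for every model, every $\varepsilon$ and every norm,*

$$\beta(\mathbf T_0,H_0,\varepsilon)\le K(H_0,c^*\eta).$$

PROOF. If $K(H_0,\eta)=\infty$ there is nothing to prove. Otherwise fix $H$, and let $\lambda^*$ maximize $s_H$ on the compact set $\{\rho\le\eta\}$. Multiplying $s_H$ by a constant does not change the estimate, so assume $s_H(\lambda^*)=1$. By Lemma 2.1(c), the point $\alpha=\mathbf T_0(H)$ satisfies $C_H(\alpha)\le1$.

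If $s_H(\lambda)\ge1$, it follows that $t_H(\alpha,\lambda)\ge-1$. Lemma 2.1(b) then gives

$$Z_0(\alpha-\lambda,\lambda)\le\eta\quad\text{whenever }s_H(\lambda)\ge1. \tag{3.4}$$

Since $s_H$ is a norm, there is a vector $v$ with $v'\lambda^*=1$ and $|v'\lambda|\le s_H(\lambda)$ for all $\lambda$. Changing the signs of $v$ and $\lambda^*$ together if necessary, we may assume $\sigma=v'\alpha\ge0$. Thus (3.4) applies to $\lambda=t\alpha+\kappa\lambda^*$ whenever $|\sigma t+\kappa|\ge1$.

Put $A=\alpha'x$ and $B=\lambda^{*\prime}x$ in (3.2) and take expectations. We obtain

$$\rho(\alpha)\le\mu\rho(\lambda^*)+|\omega|\eta\le c^*\eta.\qquad\square$$

Under the conditions of (2.1), the contamination sensitivity $\limsup_{\varepsilon\to0}\beta/\varepsilon$ is therefore at most $c^*$ times its lower bound. This holds in any dimension and in all norms at once.

The bound (3.3) is informative only for $c^*\eta<1$. The next result covers the remaining range. Unlike Theorem 3.4 of MY, it puts no condition on $d^+$ or $d^-$.

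**THEOREM 3.2.** *Let $\mathbf T_0$ be as in Theorem 3.1, and suppose that $G_0(\lambda'x=0)=0$ for all $\lambda\ne0$. Then $\beta(\mathbf T_0,H_0,\varepsilon)<\infty$ for every $\varepsilon<1/2$.*

PROOF. Here $\rho(d)\to1$ as $|d|\to\infty$, so $\{\rho\le\eta\}$ is compact. Suppose that $\alpha_k=\mathbf T_0(H_k)$ satisfies $|\alpha_k|\to\infty$, and pass to a subsequence with $\alpha_k/|\alpha_k|\to a$.

The vectors $\lambda_k^*$ of the preceding proof are bounded, and $s_{H_k}(\alpha_k/2+\lambda_k^*)\ge1$. By (3.4),

$$E\big[\Psi\big((\alpha_k/2-\lambda_k^*)'x\big)\operatorname{sgn}\big((\alpha_k/2+\lambda_k^*)'x\big)\big]\le\eta<1.$$

The integrand tends to 1 wherever $a'x\ne0$, which is a contradiction. □

REMARK 3.1. These proofs use the contamination only through (2.2). If $H_n$ is the empirical distribution of a sample from $H$, then $\Delta_n=\sup|Z_{H_n}-Z_H|=O_P(n^{-1/2})$ by Vapnik–Chervonenkis theory. Hence (3.3) holds for $H_n$, with $\eta$ replaced by $(\varepsilon+\Delta_n)/(1-\varepsilon)$ in both hypothesis and conclusion. At the model this gives $n^{1/2}$-consistency, without moments of $x$ and without convergence of the scatter matrix.

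### 3.2. *The normal model*

Let $H_0=N(0,I_{p+1})$ and use the Euclidean norm, so that $K=\tan(\pi\eta/2)$. Define

$$q(b,\theta)=b\cos\theta-K(1+b^2\sin^2\theta)^{1/2},$$

$$b^*(\varepsilon)=\sup\Big\{b\ge0:\max_{0\le\theta\le\pi/2}q(b,\theta)\sin\theta\le K\Big\}.$$

This is finite, as one sees by taking $\theta>0$ with $\cos\theta>K\sin\theta$.

**THEOREM 3.3.** *Let $p\ge2$. At the normal model, every estimate covered by Theorem 3.1 has maximum bias at most $b^*(\varepsilon)$. For the P2 version with $S=E_H(xx')$, the maximum bias over all contaminations for which $S$ is finite equals $b^*(\varepsilon)$.*

PROOF. Let $|\alpha|=b$, and let $\lambda$ be a unit vector at angle $\phi\le\pi/2$ from $\alpha$. Under $H_0$ the slope $(y-\alpha'x)/\lambda'x$ is Cauchy, with center $-b\cos\phi$ and scale $(1+b^2\sin^2\phi)^{1/2}$. Therefore $|t_H(\alpha,\lambda)|\ge q(b,\phi)$ on $\mathcal V_\varepsilon(H_0)$.

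For the upper bound, normalize $s_H$ to have maximum 1 on the unit sphere, attained at $v$. Then $s_H(\lambda)\ge|v'\lambda|$ and $C_H(0)\le K$. Let $\alpha=\mathbf T_0(H)$, and choose the sign of $v$ so that $v'\alpha\ge0$.

Given $\theta\le\pi/2$, rotate the direction of $\alpha$ toward $v$ through the angle $\theta$, stopping if $v$ is reached. The resulting $\lambda$ has $\phi\le\theta$ and $v'\lambda\ge\sin\theta$. Since $q$ decreases in its second argument, $q(|\alpha|,\theta)\sin\theta\le C_H(\alpha)\le K$. Thus $|\alpha|\le b^*(\varepsilon)$.

For the lower bound, let $0<b<b^*(\varepsilon)$. Since $q(rb,\theta)\le rq(b,\theta)$ for $0<r<1$, we have $\max_\theta q(b,\theta)\sin\theta<K$. Contaminate $H_0$ with mass $\varepsilon-\delta$ at $(y,x)=(b,e_1)$ and mass $\delta$ at $(0,e_2/\delta)$. The first of these masses is the one used in Theorem 4.1 of MY. As $\delta\to0$, $\delta^{1/2}s_H(\lambda)\to|\lambda_2|$ uniformly on the unit sphere.

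Both points are fitted exactly by $be_1$. Hence $|t_H(be_1,\lambda)|\le\max\{q(b,\phi),0\}$ if $\lambda_1\lambda_2\ne0$. The median is zero if $\lambda_1=0$, and it is always at most $b$ in absolute value. Since $|\lambda_2|\le\sin\phi$,

$$\limsup_{\delta\to0}\delta^{1/2}C_H(be_1)<K.$$

Now suppose $\alpha_1\ne b$, and let $\lambda\to e_2$ with $\lambda_1$ of either sign. The slope of the first point tends to $+\infty$ in one case and to $-\infty$ in the other. In the limit the two medians differ by at least $2K_\delta$, where

$$K_\delta=\tan\frac{\pi(\varepsilon-2\delta)}{2(1-\varepsilon)}.$$

So $\delta^{1/2}C_H(\alpha)\ge K_\delta$, and $K_\delta\to K$. For small $\delta$ the first coordinate of $\mathbf T_0(H)$ must therefore equal $b$. □

As $\varepsilon\to0$,

$$\frac{b^*(\varepsilon)}K\to\min_{0<\theta<\pi/2}\frac{1+1/\sin\theta}{\cos\theta}=\Big(\frac{1+\sqrt5}2\Big)^{5/2}=3.330\ldots.$$

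Table 1 gives numerical values. The last row is taken from Table 1 of MY.

TABLE 1. *Maximum biases at the normal model, $p\ge2$*

| | Sensitivity | $\varepsilon=0.05$ | $0.10$ | $0.15$ | $0.20$ |
|---|---|---|---|---|---|
| Lower bound $K$ | 1.57 | 0.08 | 0.18 | 0.28 | 0.41 |
| MP with second-moment matrix | 5.23 | 0.28 | 0.60 | 1.01 | 1.55 |
| Least median of squares | $\infty$ | 0.53 | 0.83 | 1.07 | 1.52 |

## 4. Lower bounds for an arbitrary univariate estimate

### 4.1. *Statement of the results*

Let $G_*$ be the uniform distribution on the unit sphere. We use two conditions.

**(S)** $d^+(G_*,\varepsilon)/d^-(G_*,\varepsilon)\to1$ as $\varepsilon\to0$.

**(U)** There is $L<\infty$ such that $\beta(T,H_0,\varepsilon)\le K(H_0,L\eta)$ for all $\varepsilon$ and all models with a single bounded, symmetric carrier.

Condition (S) is the continuity property (3.18) of MY, required at just one distribution. The median of absolute values satisfies it.

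Condition (U) says that a bound of the form (1.2) holds for $p=1$ with some constant. It involves no smoothness or monotonicity of $T$. The median of slopes satisfies it with $L=1$.

**THEOREM 4.1.** *Let $p\ge2$, let $\mathbf T$ be a P1- or P2-estimate satisfying* (S) *and* (U)*, and measure the bias in the Euclidean norm.*

(a) *For every $c<2$ there is a model with Laplace errors and bounded spherical carriers such that*

$$\liminf_{\varepsilon\to0}\frac{\beta(\mathbf T,H_0,\varepsilon)}{K(H_0,\eta)}>c. \tag{4.1}$$

*The same is true for the fixed-norm version under* (U) *alone.*

(b) *For every $c<c^*$ there is a model with Laplace errors and bounded carriers for which (4.1) holds.*

Condition (U) can be dropped when the guarantee is to cover all dimensions.

**COROLLARY 4.1.** (a) *For fixed-norm P-estimates and the Euclidean norm,*

$$\min_T\ \sup\ \frac{\beta(\mathbf T,H_0,\varepsilon)}{K(H_0,\eta)}=2.$$

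*The minimum is over all equivariant univariate estimates, and it is attained by the median of slopes. The supremum is over all $p\ge1$, all models with spherical carriers, and all $\varepsilon$ with $K(H_0,\eta)<\infty$.*

(b) *Let $c<c^*$. Whatever the equivariant estimate $T$, no P1- or P2-estimate with property* (S) *satisfies $\beta\le K(H_0,c\eta)$ for all $p\ge1$, all models and all $\varepsilon$.*

PROOF. In (a), the median gives a ratio of at most 2 by (1.1), since $d^+=d^-=1$. A smaller constant in (a), or the bound in (b), would imply (U) on taking $p=1$. This contradicts Theorem 4.1 and (2.1). □

REMARK 4.1. Part (b) is a limitation of the projection method, and not of the estimation problem. By (2.2), a minimizer $\alpha$ of $\sup_\lambda|Z_H(\alpha,\lambda)|$ satisfies $(1-\varepsilon)\rho(\alpha)-\varepsilon\le\varepsilon$, so its bias is at most $K(H_0,2\eta)$. Apart from the treatment of ties, this is the deepest regression, whose bias and breakdown point $1/3$ were studied by Van Aelst and Rousseeuw (2000).

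There is also no conflict with the factor 2 of MY. In the models of part (b), the scale does not define the norm in which the bias is measured.

### 4.2. *Contamination that the projections do not reveal*

Let $f(u)=e^{-|u|}/2$. Let $x$ be bounded and symmetric with law $G_0$, and let $m$ be an odd function that is bounded on its support. For $h>0$ define

$$H_h(dy,dx)=\frac{e^{h|m(x)|}f(y-hm(x))\,dy\,G_0(dx)}{Ee^{h|m(x)|}}.$$

Since $e^{|a|}f(y-a)\ge f(y)$, we have

$$H_h\in\mathcal V_\varepsilon(H_0),\qquad\eta=Ee^{h|m(x)|}-1, \tag{4.2}$$

where $H_0$ has error density $f$ and $\alpha_0=0$. Thus the contaminated law is itself a regression, with the nonlinear regression function $hm$. Expectations below are taken under $G_0$.

**LEMMA 4.1.** *Assume* (U)*. As $h\to0$, uniformly for bounded $a$ and $|\lambda|=1$,*

$$|t_{H_h}(ha,\lambda)|\le Lh\,\frac{E\big|E(m(x)-a'x\mid\lambda'x)\big|}{E|\lambda'x|}+o(h).$$

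PROOF. Put $z=\lambda'x$ and $D=m(x)-a'x$. Let $\bar D=E(D\mid z)$, $k=E(|m(x)|\mid z)$ and $r=h\,\operatorname{ess\,sup}|D|$. With respect to $dw\,\mathcal L(z)$, the pair $(w,z)=(y-ha'x,\lambda'x)$ has under $H_h$ the density

$$(1-\varepsilon)E\big[e^{h|m(x)|}f(w-hD)\mid z\big]. \tag{4.3}$$

For $|w|\ge r$ we have $E(|w-hD|\mid z)=|w-h\bar D|$. By convexity in $w$, it follows that for all $w$,

$$E(|w-hD|\mid z)\le\max(|w|,r)+h|\bar D|.$$

By Jensen's inequality, (4.3) is therefore at least

$$(1-\varepsilon)\,f(\max(|w|,r))\,e^{h(k-|\bar D|)}.$$

This is a product of an even unimodal function of $w$ and an even function of $z$. It is thus $1-\varepsilon'$ times the density of a univariate model $P$ with slope zero and a bounded symmetric carrier. Integrating, and using $1-\varepsilon=1/Ee^{h|m(x)|}$, we find

$$1-\varepsilon'=(1-\varepsilon)(1+r)e^{-r}Ee^{h(k-|\bar D|)}=1-hE|\bar D|+O(h^2).$$

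Hence the law of $(w,z)$ belongs to $\mathcal V_{\varepsilon'}(P)$.

The function $\rho$ of the model $P$ is $|t|\,E|z|\,(1+O(h+|t|))$, uniformly in $a$ and $\lambda$. Applying (U) at $P$ gives the result. □

We now choose the carriers so that a homogeneous function $m$ has an almost linear regression on every projection. A related phenomenon for location is the existence of bivariate Cauchy laws with symmetric projections but no center of symmetry [Ferguson (1962)].

Let $\xi$ be a bounded symmetric random vector with

$$\sup_{|\lambda|=1}E\big|\log|\lambda'\xi|\big|<\infty, \tag{4.4}$$

and put $N(\lambda)=E|\lambda'\xi|$. Let $R$ be independent of $\xi$, with density proportional to $r^{-2}$ on $[1,M]$. Let $U$ have law $G_*$, and let $\Sigma$ be a positive definite diagonal matrix. Define $G_M$ as the law of

$$x=\begin{cases}\Sigma^{1/2}U/M&\text{with probability }1-1/M,\\ MR\,\xi/ER&\text{with probability }1/M.\end{cases} \tag{4.5}$$

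The first component will determine the scale and the second the slopes. Note that $E|\lambda'x|=N(\lambda)+O(1/M)$ for $|\lambda|=1$.

**LEMMA 4.2.** *Assume* (U)*, and let $G_0=G_M$. Let $m$ be odd, positively homogeneous of degree one and bounded on the unit sphere. Put*

$$t_0(a,\lambda)=\frac{E[(m(\xi)-a'\xi)\operatorname{sgn}(\lambda'\xi)]}{N(\lambda)}.$$

*Then, for every bounded set $\mathcal A$,*

$$\lim_{M\to\infty}\limsup_{h\to0}\ \sup_{a\in\mathcal A,\,|\lambda|=1}\big|h^{-1}t_{H_h}(ha,\lambda)-t_0(a,\lambda)\big|=0.$$

PROOF. Put $\tilde a=a+t_0(a,\lambda)\lambda$ and $D(x)=m(x)-\tilde a'x$. The vectors $\tilde a$ form a bounded set. By equivariance,

$$t_{H_h}(ha,\lambda)=ht_0(a,\lambda)+t_{H_h}(h\tilde a,\lambda).$$

By Lemma 4.1, it suffices to show that $E[D(x)\chi(\lambda'x)]\to0$ as $M\to\infty$, uniformly in $a$, $\lambda$ and measurable $\chi$ with $|\chi|\le1$.

Weighting the law of $R$ by $R/ER$ gives a variable $R^*$ whose logarithm is uniform on $[0,\log M]$. By homogeneity, with $\tilde\chi(z)=\chi(Mz/ER)$,

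$$E[D(x)\chi(\lambda'x)]=E[D(\xi)\tilde\chi(R^*\lambda'\xi)]+O(1/M).$$

Given $\xi$, replacing $\lambda'\xi$ by its sign translates $\log R^*$. This changes the conditional expectation of $\tilde\chi$ by at most $2\big|\log|\lambda'\xi|\big|/\log M$. By (4.4), the total change is $O(1/\log M)$.

After this replacement the expectation is zero. Indeed, $ED(\xi)=0$ by symmetry, and $E[D(\xi)\operatorname{sgn}(\lambda'\xi)]=0$ by the choice of $\tilde a$. □

The limit $t_0$ does not depend on $T$. It remains to locate the minimum of the limiting criterion

$$C_0(a)=\max_{|\lambda|=1}|t_0(a,\lambda)|(\lambda'\Sigma\lambda)^{1/2}.$$

Write $x=(x_1,x_\perp)$, and put

$$N_1(\lambda)=E[\xi_1\operatorname{sgn}(\lambda'\xi)],\qquad w(\lambda)=(\lambda'\Sigma\lambda)^{1/2}/N(\lambda).$$

**LEMMA 4.3.** *Suppose in addition that the law of $\xi$ is invariant under $\xi_1\mapsto-\xi_1$, and that $P(|\xi_\perp|<\delta|\xi_1|)>0$ for all $\delta>0$. Let $b>0$ satisfy*

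$$\max_{|\lambda|=1}w(\lambda)\big(bN_1(\lambda)-1\big)<w(e_2). \tag{4.6}$$

*Then there is a function $m$ as in Lemma 4.2, with $E|m(\xi)|=1$, such that*

$$C_0(be_1)<\inf_{a_1\le b'}C_0(a)\quad\text{for every }b'<b.$$

PROOF. Take $m(x)$ to be the positive multiple of $x_1\mathbf 1(|x_\perp|<\delta|x_1|)$ for which $E|m(\xi)|=1$. Put $J(\lambda)=E[m(\xi)\operatorname{sgn}(\lambda'\xi)]$.

It suffices to consider unit vectors with $\lambda_1\ge0$. Averaging over the sign of $\xi_1$ gives

$$N_1(\lambda)=E\big[|\xi_1|\,\mathbf 1(|\lambda_\perp'\xi_\perp|<\lambda_1|\xi_1|)\big],$$

and the same formula holds for $J$ with $|m(\xi)|$ as the first factor. Both functions are continuous, by (4.4), and vanish when $\lambda_1=0$. Moreover, $N_1>0$ when $\lambda_1>0$, while $J\ge0$ always and $J=1$ when $\lambda_1\ge\delta$.

Define the nonincreasing function

$$\psi(r)=\max_\lambda w(\lambda)\big(J(\lambda)-rN_1(\lambda)\big).$$

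The function $C_0$ is convex and invariant under $a_\perp\mapsto-a_\perp$. Hence $C_0(a)\ge C_0(a_1e_1)\ge\psi(a_1)$. Also,

$$C_0(be_1)=\max\Big\{\psi(b),\ \max_\lambda w(bN_1-J)\Big\}.$$

Let $\delta\to0$. The choice $\lambda=\delta e_1+(1-\delta^2)^{1/2}e_2$ shows that $\psi(b)\ge w(e_2)-o(1)$. The second maximum stays below $w(e_2)$ by a fixed amount. For $\lambda_1\ge\delta$ this follows from (4.6), and for $\lambda_1<\delta$ it follows from $N_1=o(1)$.

Thus $C_0(be_1)=\psi(b)>0$ for small $\delta$. The maximum defining $\psi(b)$ is then attained at a vector with $\lambda_1>0$, where $N_1>0$. It follows that $\psi(b')>\psi(b)$. □

### 4.3. *Proof of Theorem 4.1*

We may assume $c>0$. Choose $c<b'<b$, with $b<2$ in part (a) and $b<c^*$ in part (b). We first find $\xi$ and $\Sigma$ satisfying the conditions of Lemma 4.3, with $E|\xi_1|=1$.

In part (a), take $\Sigma=I$ and let $\xi$ be uniform on the sphere for which $E|\xi_1|=1$. On unit vectors, $w=1$ and $N_1(\lambda)=\lambda_1$, so (4.6) reduces to $b<2$. The laws $G_M$ are spherical.

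In part (b), let $W$ have an atom of mass $2/c^*$ at zero and density $e^{|t|}/c^*$ on $[-\tau_0,\tau_0]$. By (3.1) this is a probability law, and

$$n(t):=E|t+W|=\begin{cases}(2e^{|t|}-1)/c^*,&|t|\le\tau_0,\\ |t|,&|t|\ge\tau_0.\end{cases}$$

Consequently, for all $t$,

$$c^*E\operatorname{sgn}(t+W)\le1+c^*n(t). \tag{4.7}$$

Let $\xi$ have independent coordinates, where $\xi_1$ is a random sign, $\xi_2=W+\gamma U_2$ with $\gamma>0$, and $\xi_j=U_j$ for $j\ge3$. The $U_j$ are uniform on $[-1,1]$ and independent of $W$.

Condition (4.4) holds, because $|\lambda'\xi|\ge1/2$ for unit vectors with $\lambda_\perp$ small, while for the other unit vectors $\lambda'\xi$ has a uniformly bounded density. The symmetry and support conditions of Lemma 4.3 are immediate.

If $|\lambda_2|=1$, then $\xi_1\lambda'\xi$ has the law of $V+W$, for some $V$ independent of $W$. Putting $t=V$ in (4.7) and averaging gives $c^*N_1(\lambda)\le1+c^*N(\lambda)$. Since $bN_1-1\le(b/c^*)(c^*N_1-1)$, homogeneity yields

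$$\frac{|\lambda_2|}{N(\lambda)}\big(bN_1(\lambda)-1\big)\le b\quad\text{for all }\lambda\ne0.$$

On the other hand, $N(e_2)\le1/c^*+\gamma<1/b$ for small $\gamma$. So (4.6) holds for the matrix $e_2e_2'$. By compactness it also holds for $\Sigma=e_2e_2'+\theta I$ with $\theta>0$ small.

The rest of the proof is common to both parts. By convexity and symmetry, $N(d)\ge|d_1|$. We can therefore choose a norm $\|d\|=(d_1^2+\zeta^2|d_\perp|^2)^{1/2}$ such that

$$c\|d\|<b'N(d)\quad\text{for all }d\ne0. \tag{4.8}$$

In part (a) we take $\zeta=1$. Let $m$ be given by Lemma 4.3, and let $G_0=G_M$.

For small $h$, the law of $M\Sigma^{-1/2}x$ under $H_h$ lies in $\mathcal V_{2/M}(G_*)$. Equivariance of the scale or scatter estimate gives

$$d^-(G_*,2/M)\le\frac{M\,s_{H_h}(\lambda)}{(\lambda'\Sigma\lambda)^{1/2}}\le d^+(G_*,2/M).$$

By (S) and Lemma 4.2, a positive multiple of $a\mapsto C_{H_h}(ha)$ is uniformly close to $C_0$ on $\{\|a\|\le b\}$, when $M$ is large and then $h$ is small. For the fixed-norm version in part (a), this follows from Lemma 4.2 alone. Lemma 4.3 now shows that

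$$C_{H_h}(hbe_1)<\inf_{\|a\|\le b'}C_{H_h}(ha).$$

Hence $\|\mathbf T(H_h)\|>b'h$.

By (4.2), $\eta/h\to1+O(1/M)$ as $h\to0$, and every small $\varepsilon$ arises from some $h$. By (2.1) and (4.8), $\lim_{h\to0}K(H_0,\eta)/h<b'/c$ for large $M$. This proves (4.1) in the norm $\|\cdot\|$.

In part (b), a diagonal transformation of the carriers turns this norm into the Euclidean norm. Since P1- and P2-estimates are affine equivariant, the proof is complete. □

## 5. A fixed fraction of contamination

Under (2.1), $K(c^*\eta)$ and $c^*K(\eta)$ are equivalent as $\varepsilon\to0$. For fixed $\varepsilon$, however, an MP-estimate with a robust scale obeys no bound of the second form.

**THEOREM 5.1.** *Let $p=2$ and $0<\varepsilon<1/10$. Let $\mathbf T_0$ be a P1 or P2 version of the MP-estimate with $d^-(G_*,5\varepsilon)>0$ and $d^+(G_*,5\varepsilon)<\infty$. Then, in the Euclidean norm,*

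$$\sup_{H_0:\,K(H_0,\eta)<\infty}\frac{\beta(\mathbf T_0,H_0,\varepsilon)}{K(H_0,\eta)}=\infty.$$

PROOF. Fix $b\ge10$ and let $\delta\to0$. Take errors uniform on $[-1,1]$. Let $(1-\varepsilon)G_0$ consist of mass $\varepsilon+\delta$ at $e_1$, mass $2\varepsilon$ at $e_2$, and mass $1-4\varepsilon-\delta$ distributed as $(\delta^2U_1,\delta U_2)$, where $U\sim G_*$. Then $\rho(d)>\eta$ if $\max(|d_1|,|d_2|)\ge1$, so $K(H_0,\eta)\le\sqrt2$.

Contaminate with $y=b$ and $x=(1,V)$, where $V$ is uniform on $[1,2]$. By hypothesis, $s_H(\lambda)$ lies between two fixed positive multiples of $\delta(\delta|\lambda_1|+|\lambda_2|)$. Uniformly for bounded $a$,

$$\begin{aligned}\varepsilon^{-1}Z_H(a,\lambda)={}&\Psi(a_1)\operatorname{sgn}\lambda_1+2\Psi(a_2)\operatorname{sgn}\lambda_2\\&+E[\operatorname{sgn}(a_1+Va_2-b)\operatorname{sgn}(\lambda_1+V\lambda_2)]+O(\delta).\end{aligned} \tag{5.1}$$

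Scale $\lambda$ to lie on the boundary of the rectangle $|\lambda_1|\le b$, $|\lambda_2|\le\delta^{1/2}$, and put $a=be_1+\lambda$. The expectation in (5.1) equals 1. The three main terms sum to at least $2\delta^{1/2}$ if $|\lambda_2|=\delta^{1/2}$, and to at least 1 if $|\lambda_1|=b$. Lemma 2.1(a), applied to $\pm\lambda$, gives $|t_H(be_1,\lambda)|\le1$. Therefore $C_H(be_1)=O(\delta^{3/2})$.

Now let $|\alpha|\le b/10$, and consider two lines through $\alpha$.

- For $\lambda=(0,1)$, at the point of the line with $a_2=0.4$, the right side of (5.1) is $-0.2+O(\delta)$. Hence $\alpha_2+t_H(\alpha,\lambda)\ge0.4$.
- For $\lambda=(-3,1)$, at the point with $a_2=0.1$, it is at least $0.2-O(\delta)$. Hence $\alpha_2+t_H(\alpha,\lambda)\le0.1$.

One of these two medians has absolute value at least $0.15$, so $C_H(\alpha)$ exceeds a fixed positive multiple of $\delta$. For small $\delta$ it follows that $|\mathbf T_0(H)|>b/10$, and $b$ was arbitrary. □

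## APPENDIX

We prove Lemma 3.1, first for linear $\Psi$ and then in general. Write

$$\Lambda=tA+\kappa B,\qquad g=A\operatorname{sgn}\Lambda-|\Lambda|.$$

Since $\Psi$ is odd, the integrand in (3.2) is $\Psi(g)$.

**LEMMA A.1.** *For every $\sigma\ge0$ there are $\mu,\nu>0$ and a compactly supported measure $\omega$ on $\{0\le t\le1,\ |\sigma t+\kappa|\ge1\}$ such that*

(i) $\mu|B|+\int g\,d\omega\ge\nu|A|$ *for all $A$ and $B$;*

(ii) $\mu\ge\nu+|\omega|$ *and* $\mu\ge\int\max(1,|\kappa|)\,d\omega$;

(iii) $\mu+|\omega|\le c^*\nu$.

PROOF. Let $\phi_a(r)=\int_0^re^{-az}\,dz$. Given $a,\tau_+,\tau_-\ge0$, let $\omega$ be carried by the two curves

$$(t,\kappa)=\big(\phi_{\pm a}(r),\ \pm e^{\mp ar}\big),\qquad0\le r\le\tau_\pm,$$

with the respective weights $e^{\tau_\pm-r\pm ar}\,dr$. On these curves, $at+\kappa=\pm1$.

The absolutely continuous functions

$$n_\pm(r)=e^{\pm ar}|\Lambda|=|\phi_{\mp a}(r)A\pm B|$$

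satisfy $n_\pm(0)=|B|$ and $n_\pm'-n_\pm=e^{\pm ar}g$ almost everywhere. Solving these equations and adding gives

$$(e^{\tau_+}+e^{\tau_-})|B|+\int g\,d\omega=n_+(\tau_+)+n_-(\tau_-)\ge\nu|A|,$$

where $\nu=\phi_{-a}(\tau_+)+\phi_a(\tau_-)$. Thus (i) holds whenever $\mu\ge e^{\tau_+}+e^{\tau_-}$.

*Case $\sigma\le3/4$.* Take $a=\sigma$, $\mu=c^*$ and $\tau_+=\tau_-=\tau$, where $\int_0^\tau\cosh(\sigma r)\,dr=\tau_0$. Then $\nu=2\tau_0$ and $\mu\ge2e^\tau$. For $r\le\tau$, convexity gives $\sinh(\sigma r)\le\sigma\tau_0r/\tau$. So on both curves,

$$t\le\phi_{-\sigma}(\tau)=\tau_0+\int_0^\tau\sinh(\sigma r)\,dr\le\tau_0+\sigma\tau_0^2/2<1.$$

The substitution $z=\int_r^\tau\cosh(\sigma r')\,dr'\ge\tau-r$ gives

$$|\omega|=2\int_0^\tau e^{\tau-r}\cosh(\sigma r)\,dr\le2\int_0^{\tau_0}e^z\,dz=c^*-2.$$

Hence $\mu-|\omega|\ge2>\nu$ and $\mu+|\omega|\le2(c^*-1)=c^*\nu$. Finally, $|\kappa|>1$ only on the second curve, so

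$$\int\max(1,|\kappa|)\,d\omega\le|\omega|+\int_0^\tau e^{\tau-r}dr\le\tfrac32(c^*-2)<c^*.$$

*Case $\sigma>3/4$.* Take $a=3/4$, $\tau_+=0.9$, $\tau_-=0$ and $\mu=e^{0.9}+1=3.459\ldots$. Only the first curve has mass. On it, $t\le0.9$, $0<\kappa\le1$ and $\sigma t+\kappa\ge1$. Here

$$\nu=\tfrac43(e^{0.675}-1)=1.285\ldots,\qquad|\omega|=4(e^{0.9}-e^{0.675})=1.982\ldots.$$

Thus $\nu+|\omega|<3.27<\mu$ and $\mu+|\omega|<5.45<c^*\nu$. □

PROOF OF LEMMA 3.1. With the quantities of Lemma A.1, we show that

$$I:=\mu\Psi(|B|)+\int\Psi(g)\,d\omega\ge\nu\Psi(|A|).$$

Dividing by $\nu$ and using (iii) then gives the lemma.

If $A=0$, then $\Psi(g)=-\Psi(|\kappa B|)\ge-\max(1,|\kappa|)\Psi(|B|)$, and (ii) applies.

Otherwise, by changing the signs of $A$ and $B$ together and rescaling, we may assume $A=1$ and $\Psi(1)=1$. Then $g\le1$, and concavity gives

$$\Psi(g)\ge g\quad\text{unless }-1<g<0. \tag{A.1}$$

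Put $b=|B|$. If $b=0$, then $0\le g\le1$, and (i) applies. If $b>0$, let $\theta\ge0$ be the slope of a supporting line to $\Psi$ on $[0,\infty)$ at $b$.

Suppose first that $\theta\le1$, and put $\zeta=\Psi(b)-\theta b\ge0$. Then $\Psi(z)\le\theta z+\zeta$ for $z\ge0$, and in particular $\theta+\zeta\ge1$. We have $\Psi(g)\ge\theta g-\zeta$: for $g\le0$ by oddness, and for $0\le g\le1$ by (A.1). By (i) and (ii),

$$I\ge\theta\nu+\zeta(\mu-|\omega|)\ge(\theta+\zeta)\nu\ge\nu.$$

Suppose now that $\theta>1$. The function $\Delta(z)=\Psi(z)-z$ is concave on $[0,\infty)$, vanishes at zero and is nondecreasing on $[0,b]$. Therefore $\Delta(b)\ge0$, and $\Delta(z)\le\Delta(b)\max(1,z/b)$ for $z\ge0$.

If $-1<g<0$, then $\Lambda>1$, and $|g|=\Lambda-1\le|\kappa|b$ because $t\le1$. Together with (A.1), this shows that in all cases

$$\Psi(g)\ge g-\Delta(b)\max(1,|\kappa|).$$

By (i) and (ii) again,

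$$I\ge\nu+\Delta(b)\Big(\mu-\int\max(1,|\kappa|)\,d\omega\Big)\ge\nu.\qquad\square$$
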